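\documentclass[aps,prx,notitlepage,onecolumn,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,braket,hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}
\title{Minimal interaction order for typical pure states as eigenstates of fermionic Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The formulas for the entanglement entropy of typical pure states of $V$ fermionic modes are known to hold for eigenstates of random Hamiltonians with interactions of all orders. We determine how far the order can be lowered before the eigenstates cease to be typical. Consider $\kappa V$-body interactions at filling $n\le\frac12$, with $0<\kappa<n$ fixed, and set $n=\frac12$ when the particle number is not conserved. The threshold $\kappa_*$ solves $2s(\kappa_*)=s(n)$, where $s$ is the binary entropy, so that $\kappa_*\approx0.110$ at $n=\frac12$. For $\kappa<\kappa_*$, a Haar-random state has exponentially small mean fidelity with the closest nondegenerate eigenstate of any such Hamiltonian. For $\kappa>\kappa_*$, each eigenstate of the Gaussian unitary ensemble truncated at this order, the ground state included, can be coupled to a Haar-random state so that the two are exponentially close in mean-square norm. The same holds above $\kappa_*$ for the Sachdev-Ye-Kitaev model (even degree, odd $V$, one parity sector), and for $\kappa>n/2$ for the standard embedded unitary ensemble. In these regimes, with high probability, all eigenstates have the typical entanglement entropy for all subsystems up to an exponentially small error. The lower bound concerns the states. It does not assert that the entropy formulas fail below $\kappa_*$.
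\end{abstract}

\maketitle
\tableofcontents

\section{INTRODUCTION}

The entanglement between a subsystem $A$ and its complement in a pure state $\ket{\psi}$ is quantified by the entropy $S_A(\psi)=-\Tr(\hat\rho_A\ln\hat\rho_A)$ of the reduced state $\hat\rho_A$. For eigenstates of interacting Hamiltonians it can rarely be computed. The usual remedy is to replace the eigenstate by a \emph{typical} state, that is, a Haar-random unit vector. We ask for which Hamiltonians this replacement is correct for the state as a whole.

\subsection{Typicality and random Hamiltonians}

Let $A$ contain $fV$ out of $V$ fermionic modes, with $0<f\le\frac12$. Page's average~\cite{page} is
\begin{equation}\label{eq:page}
\braket{S_A}=fV\ln2-\tfrac12\delta_{f,\frac12}+o(1).
\end{equation}
Building on Refs.~\cite{vidmar,dona}, Bianchi, Hackl, Kieburg, Rigol, and Vidmar~\cite{source} obtained its counterpart for $N=nV$ particles,
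\begin{equation}\label{eq:fixedN}
\braket{S_A}_N=s(n)fV-\sqrt{\frac{n(1-n)}{2\pi}}\left|\ln\frac{1-n}{n}\right|\delta_{f,\frac12}\sqrt V+\frac{f+\ln(1-f)}{2}-\frac12\delta_{f,\frac12}\delta_{n,\frac12}+o(1),
\end{equation}
where $s(n)=-n\ln n-(1-n)\ln(1-n)$. In their Sec.~IV\,A, they realize both ensembles of states, together with a weighted mixture of sectors, as eigenstates or even ground states of random Hamiltonians. Those Hamiltonians are full random matrices and contain interactions of every order. For Hamiltonians of lower order, Ref.~\cite{source} expects the leading term to persist in suitable cases and leaves the subleading terms open.

\subsection{Embedded ensembles and eigenvector statistics}

The standard random Hamiltonians of limited order are the embedded ensembles~\cite{mon,brw} and the Sachdev-Ye-Kitaev (SYK) model~\cite{sy,ms}. The level density of the latter becomes a semicircle once the order is much larger than $\sqrt V$~\cite{ftw}, as first proved for spin systems~\cite{es}. For $k$-body embedded ensembles, Benet, Rupp, and Weidenm\"uller~\cite{brw} found Wigner-Dyson level statistics for $2k>N$ using the supersymmetry method.

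Less is known about the eigenstates. Their entanglement in the SYK model was studied in Refs.~\cite{lcb,hg}. Nanda and Wang~\cite{nw} recently proved a volume-law lower bound for all eigenstates of the quartic model, and further rigorous results on SYK eigenvectors were obtained by He~\cite{he}. Haar-like eigenvector statistics is sometimes adopted as a hypothesis~\cite{gol}. To our knowledge, neither closeness in norm to a Haar-random state nor the subleading terms in Eqs.~\eqref{eq:page} and~\eqref{eq:fixedN} had been proved for these models when they contain only a vanishing fraction of all possible couplings.

In the opposite direction, counting parameters shows that few-body data cannot single out a generic state~\cite{lw}; see also Ref.~\cite{huber}. Our lower bound is a robust version of this argument. The main result is that ordinary Gaussian Hamiltonians attain it.

\subsection{Outline}

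The Hamiltonians are defined in Sec.~\ref{sec:models}. In Sec.~\ref{sec:threshold}, we prove the lower bound, state the matching result, and deduce its consequences for the entanglement entropy. The matching result follows from a general theorem on Gaussian matrices, which is stated in Sec.~\ref{sec:rmt} and proved in Appendix~\ref{app:general}. Its hypotheses are verified for our models in Appendix~\ref{app:models}.

\section{HAMILTONIANS OF LIMITED ORDER}\label{sec:models}

We write $D$ for the dimension of the Hilbert space $\mathcal H$ and $M$ for the number of real couplings. The symbols $C,c>0$ denote constants that are independent of the system size and may change from line to line. Asymptotic inequalities hold for all sufficiently large systems. The couplings $x_I$ and $x_a$ below are independent standard real Gaussian variables.

\subsection{Arbitrary number of particles}

Let $\gamma_1,\dots,\gamma_{2V}$ be Majorana operators with $\gamma_j^2=1$. For $I=\{j_1<\dots<j_l\}$, the monomial $\gamma_I=\ii^{l(l-1)/2}\gamma_{j_1}\cdots\gamma_{j_l}$ is Hermitian. We allow degrees $l\le q$, where
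\begin{equation}
q/(2V)\to\kappa\in(0,\tfrac12),
\end{equation}
and we set $n=\frac12$ by convention. Restricting the density $e^{-\Tr H^2/2}$ of the Gaussian unitary ensemble (GUE) to these operators gives, after rescaling, the \emph{truncated GUE}
\begin{equation}\label{eq:H1}
H=M^{-1/2}\sum_{|I|\le q}x_I\gamma_I,\qquad M=\sum_{l\le q}\binom{2V}{l},\qquad D=2^V.
\end{equation}
This is the Hamiltonian (1a) of Ref.~\cite{source} with its higher orders deleted. The \emph{SYK model} is
\begin{equation}\label{eq:syk}
H=M^{-1/2}\sum_{|I|=q}x_I\gamma_I,\qquad M=\binom{2V}{q},\qquad D=2^{V-1}.
\end{equation}
Here $q$ is even and $\mathcal H$ is one sector of the fermion parity. In this model we take $V$ odd, because for even $V$ the sector has an antiunitary symmetry.

\subsection{Fixed number of particles}

Now $\mathcal H$ is the sector with $N\le V/2$ particles, so $D=\binom VN$. Let $\mathcal A_k$ be the span of the operators $f^\dagger_{i_1}\cdots f^\dagger_{i_l}f_{j_l}\cdots f_{j_1}$ with $l\le k$, restricted to $\mathcal H$. Its dimension is $M=\binom Vk^2$~\cite{brw}. We assume
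\begin{equation}
N/V\to n\in(0,\tfrac12],\qquad k/V\to\kappa\in(0,n).
\end{equation}
For a Hermitian basis of $\mathcal A_k$ with $\Tr(B_aB_b)=\delta_{ab}$, the truncated GUE is
\begin{equation}\label{eq:H2}
H=\sqrt{D/M}\,\sum_{a=1}^Mx_aB_a .
\end{equation}
The \emph{embedded GUE}~\cite{mon,brw} has the same support but different weights,
\begin{equation}\label{eq:egue}
H=\Lambda_0^{-1/2}\sum_{|I|=|J|=k}\mathsf C_{IJ}\,f_I^\dagger f_J,\qquad \Lambda_0=\binom Nk\binom{V-N+k}{k}.
\end{equation}
Here $f_J$ is the ordered product of the $f_j$ with $j\in J$, and $\mathsf C$ is a GUE matrix with $\E|\mathsf C_{IJ}|^2=1$. All four models satisfy $\E H^2=1$.

\section{THE THRESHOLD}\label{sec:threshold}

In all cases $M=e^{2s(\kappa)V+o(V)}$ and $D=e^{s(n)V+o(V)}$. The two rates agree at the solution $\kappa_*(n)\in(0,n/2)$ of
\begin{equation}\label{eq:kappa}
2s(\kappa_*)=s(n).
\end{equation}
For instance, $\kappa_*(\frac12)\approx0.110$ and $\kappa_*(\frac14)\approx0.081$. Throughout, $\chi$ denotes a Haar-random unit vector in $\mathcal H$.

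\subsection{Lower bound}

\begin{theorem}\label{th:lower}
Consider a real vector space of Hermitian $D\times D$ matrices of dimension $M\ge1$, with $D\ge2$. Let $\mathcal Z$ be the set of unit vectors that are nondegenerate eigenvectors of some matrix in this space. Then, with a universal constant $C$,
\begin{equation}\label{eq:lower}
\E\sup_{\psi\in\mathcal Z}|\braket{\chi|\psi}|^2\le C\,\frac{M\ln D}{D}.
\end{equation}
For the spaces of Sec.~\ref{sec:models} with $\kappa<\kappa_*(n)$, the right-hand side is at most $e^{-cV}$.
\end{theorem}

\begin{proof}
We may assume $M\le D$. If $E$ is a simple eigenvalue of $H$ with eigenvector $\psi$, then $\ket\psi\bra\psi=R/\Tr R$, where $R$ is the adjugate of $E-H$. The entries of $R$ are polynomials of degree less than $D$ in $M+1$ real variables. Consider the real polynomials
\[
\Tr R,\qquad \Re R_{ij}-t\Tr R,\qquad \Im R_{ij}-t\Tr R,\qquad t\in D^{-2}\mathbb Z\cap[-1,1].
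\]
Their number $m$ lies between $M+1$ and $7D^4$. By Warren's theorem, in the form that allows vanishing signs~\cite{warren,pr}, they take at most $[CDm/(M+1)]^{M+1}\le e^{CM\ln D}$ sign patterns. Two projectors with the same pattern differ by at most $\sqrt2D^{-2}$ in each entry, and thus by at most $\sqrt2/D$ in operator norm. Choose one $\psi$ for each pattern. Since $\mathbb P(|\braket{\chi|\psi}|^2>t)=(1-t)^{D-1}$, a union bound gives Eq.~\eqref{eq:lower}.
\end{proof}

Thus no distribution of couplings, Gaussian or not, produces typical nondegenerate eigenstates below $\kappa_*$. Some restriction on degeneracy is needed, as $H=0$ shows.

\subsection{Hamiltonians that attain the bound}

By a \emph{selected eigenstate} we mean any random unit vector $\psi$, defined jointly with $H$, that is an eigenvector of $H$. The selection rule is arbitrary. It may pick the ground state, a uniformly random eigenstate, or the least entangled one.

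\begin{theorem}\label{th:upper}
Let $H$ be one of the models \eqref{eq:H1}, \eqref{eq:syk}, \eqref{eq:H2} with $\kappa_*(n)<\kappa<n$, or the model~\eqref{eq:egue} with $n/2<\kappa<n$. There is a $c>0$ such that, for all large $V$, every selected eigenstate $\psi$ can be coupled to a Haar-random $\chi\in\mathcal H$ with
\begin{equation}\label{eq:upper}
\E\|\psi-\chi\|^2\le e^{-cV}.
\end{equation}
\end{theorem}

The supports of the truncated ensembles contain $\sum_j2^jf_j^\dagger f_j$, whose spectrum is simple. Their spectra are therefore almost surely simple, and Theorems~\ref{th:lower} and~\ref{th:upper} match. As $\kappa$ crosses $\kappa_*$, the best possible fidelity jumps from exponentially small to exponentially close to one. Of the $D^2$ couplings of a full random matrix, $D^{1+\epsilon}$ suffice and $D^{1-\epsilon}$ do not.

\subsection{Entanglement entropy}

For a set $A$ of modes, $S_A$ is the entropy of the restriction of the state to the algebra generated by those modes. Let $\braket{S_A}_{\mathcal H}$ be its Haar average over $\mathcal H$.

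\begin{corollary}
Under the assumptions of Theorem~\ref{th:upper},
\begin{equation}\label{eq:entropy}
\E\,\max_{\psi}\,\max_A\big|S_A(\psi)-\braket{S_A}_{\mathcal H}\big|\le e^{-cV},
\end{equation}
where $\psi$ runs over all eigenstates of $H$ and $A$ over all $2^V$ sets of modes.
\end{corollary}

\begin{proof}
Select an eigenstate that attains the maximum, and couple it to $\chi$. The Fannes-Audenaert inequality~\cite{aud} gives $|S_A(\psi)-S_A(\chi)|\le CV\|\psi-\chi\|^{1/2}$ for all $A$, so we may replace $\psi$ by $\chi$. By the same continuity bound and L\'evy's concentration inequality on the sphere~\cite{ledoux}, $S_A(\chi)$ deviates from its median by more than $CVD^{-1/8}$ with probability at most $2e^{-c\sqrt D}$. A union bound over $A$ and $0\le S_A\le V$ complete the proof.
\end{proof}

Hence Eq.~\eqref{eq:page} holds across the whole spectrum of model~\eqref{eq:H1}, and Eq.~\eqref{eq:fixedN} across the whole spectrum of models~\eqref{eq:H2} and~\eqref{eq:egue}. This includes the $\sqrt V$ term, the constants, and the double scaling limits that resolve the Kronecker deltas in Ref.~\cite{source}.

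\subsection{Weighted average}\label{sec:weighted}

The weighted ensemble of Ref.~\cite{source} picks a sector with probability proportional to $\binom VNe^{-wN}$ and then a Haar-random state in it. Let $w\ge0$, so that the mean filling is $\bar n=1/(1+e^w)\le\frac12$. For every $\epsilon>0$, the sectors outside the window $|N-\bar nV|\le\epsilon V$ have exponentially small total probability. If $\kappa<\kappa_*(\bar n)$ and $\epsilon$ is small, Theorem~\ref{th:lower} gives an exponentially small fidelity in every sector of the window.

If $\kappa>\kappa_*(\bar n)$, choose $\kappa'$ strictly between $\kappa_*(\bar n)$ and $\min(\kappa,\bar n)$, and then choose $\epsilon$ small. For each $N$ in the window, let $H^{(N)}$ be a number-conserving operator of order $\lfloor\kappa'V\rfloor$ whose restriction to that sector is the truncated GUE. For $N>V/2$ we use particle-hole conjugation. Let $p_N$ be the Lagrange polynomial that equals one at $N$ and zero at the other integers of the window. Then
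\begin{equation}
H=\sum_Np_N(\hat N)\,H^{(N)}
\end{equation}
has order at most $(\kappa'+2\epsilon)V<\kappa V$. Theorem~\ref{th:upper} holds in the window with a common $c$, since otherwise it would fail along a subsequence on which $N/V$ converges. An eigenstate of $H$ and $\hat N$ drawn with weight $e^{-wN}$ thus realizes the weighted ensemble up to an exponentially small error. The threshold is again $\kappa_*(\bar n)$.

\section{RELATION TO RANDOM MATRIX THEORY}\label{sec:rmt}

All our models have the form
\begin{equation}\label{eq:general}
H=H(x)=\sum_{a=1}^Mx_aO_a,\qquad O_a=O_a^\dagger,\qquad\sum_aO_a^2=1 .
\end{equation}
Let $v^2$ be the largest eigenvalue of the Gram matrix $\Tr(O_aO_b)$. The map
\begin{equation}
\Phi(X)=\E\,HXH=\sum_aO_aXO_a
\end{equation}
acts on linear operators $X$ as $\Phi_+\simeq\sum_aO_a\otimes\overline{O_a}$, and on antilinear ones as $\Phi_-\simeq\sum_aO_a\otimes O_a$. For a sequence of ensembles with $D\to\infty$, we consider four conditions.
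\begin{itemize}
\item[(C1)] The law of $H$ is invariant under conjugation by a group of unitaries $U$ for which the representations $U\otimes\overline U$ and $U\otimes U$ are multiplicity free. In particular, the group acts irreducibly.
\item[(C2)] $v\le D^{-c}$ for some $c>0$.
\item[(C3)] All eigenvalues of $\Phi_-$, and of $\Phi_+$ on traceless operators, have modulus at most $1-D^{-o(1)}$.
\item[(C4)] For each $\tau>0$ there is an integer $p\ge1$ with $\Tr\Phi_+^{2p}\le D^\tau$ for large $D$.
\end{itemize}

\begin{theorem}\label{th:general}
Under (C1)--(C4) there is a $c>0$ such that, for all large $D$, every selected eigenstate $\psi$ can be coupled to a Haar-random $\chi$ with $\E\|\psi-\chi\|^2\le D^{-c}$.
\end{theorem}

For the models \eqref{eq:H1}, \eqref{eq:syk}, and \eqref{eq:H2}, we have $v^2=D/M$, so (C2) is the condition $\kappa>\kappa_*$. The other three conditions hold for every $\kappa\in(0,n)$.

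The idea of proving Gaussianity of eigenvectors through opposing entropy inequalities is due to Backhausz and Szegedy~\cite{bs}, who treated random regular graphs. Their theorem allows part of the norm to sit in a localized component, and the same difficulty arises here. We exclude such a component by an induction over scales (Lemma~\ref{lem:spread}). Our input on the spectrum comes from the work of Bandeira, Boedihardjo, and van Handel~\cite{bbvh}. The use of sets of gradients with small Gaussian width is borrowed from the theory of nonlinear large deviations~\cite{cd,eldan}.

\section{SUMMARY AND OUTLOOK}

\subsection{Summary}

Up to exponentially small errors, the three ensembles of general pure states in Ref.~\cite{source} can be realized with $\kappa V$-body interactions for every $\kappa>\kappa_*$. They cannot be realized by nondegenerate eigenstates for any $\kappa<\kappa_*$. Table~\ref{tab} collects the results.

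\begin{table}[h]
\begin{tabular}{l|l|l|l}
States & Hamiltonian & Excluded for & Realized for\\ \hline\hline
Arbitrary $N$ & Truncated GUE \eqref{eq:H1} & $\kappa<\kappa_*(\frac12)$ & $\kappa>\kappa_*(\frac12)$\\
Fixed parity, odd $V$ & SYK \eqref{eq:syk} & $\kappa<\kappa_*(\frac12)$ & $\kappa>\kappa_*(\frac12)$\\
Fixed $N$ & Truncated GUE \eqref{eq:H2} & $\kappa<\kappa_*(n)$ & $\kappa>\kappa_*(n)$\\
Fixed $N$ & Embedded GUE \eqref{eq:egue} & $\kappa<\kappa_*(n)$ & $\kappa>n/2$\\
Fixed weight & Sec.~\ref{sec:weighted} & $\kappa<\kappa_*(\bar n)$ & $\kappa>\kappa_*(\bar n)$
\end{tabular}
\caption{Typical states as eigenstates of $\kappa V$-body Hamiltonians, within the parameter ranges of Sec.~\ref{sec:models}. The exclusion refers to nondegenerate eigenstates.}
\label{tab}
\end{table}

\subsection{Outlook}

Theorem~\ref{th:upper} describes the law of one selected eigenstate, not the joint law of the eigenbasis. Its exponent $c$ is small, and we do not claim that the exponentially small corrections or the variances computed in Ref.~\cite{source} are reproduced. The critical point $\kappa=\kappa_*$ remains open, as does the range $\kappa_*\le\kappa\le n/2$ for the embedded GUE.

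Below $\kappa_*$, the eigenstates may well continue to satisfy Eqs.~\eqref{eq:page} and~\eqref{eq:fixedN}. Theorem~\ref{th:lower} shows that a proof for nondegenerate eigenstates cannot rest on closeness in norm to a typical state.

\appendix

\section{EIGENVECTORS OF GAUSSIAN MATRICES}\label{app:general}

The proof of Theorem~\ref{th:general} has four steps.
\begin{enumerate}
\item After a small change of $\psi$, the covariance of an independent copy of $H$ applied to $\psi$ has effective rank at least $D^{1-\tau}$ (Sec.~\ref{app:spread}).
\item A smoothed version of $\psi$ has at least the entropy of a Gaussian vector with this covariance, up to a small error (Sec.~\ref{app:lowerh}).
\item A volume estimate bounds the same entropy from above (Sec.~\ref{app:upperh}).
\item The two bounds force the covariance to be nearly scalar, so the entropy is nearly maximal (Sec.~\ref{app:result}).
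\end{enumerate}

\subsection{Notation and tools}

In this appendix we regard $\mathcal H$ as $\mathbb R^d$, with $d=2D$ and $\langle\cdot,\cdot\rangle=\Re\braket{\cdot|\cdot}$. Transposes, traces, and the Hilbert-Schmidt norm $\|\cdot\|_2$ refer to real $d\times d$ matrices, and $\tr=\Tr/d$. Then
\begin{equation}\label{eq:bessel}
\sum_a(\Tr XO_a)^2\le2v^2\|X\|_2^2 .
\end{equation}
We may take the $O_a$ linearly independent, so that $M\le D^2$ and $v^2\ge1/D$. The map $\Phi$ is self-adjoint, positive, unital, and trace preserving. We write $g$ for an independent standard Gaussian vector, $\KL$ for relative entropy with respect to the standard Gaussian law, and $\omega(\mathcal W)=\E\sup_{w\in\mathcal W}\langle g,w\rangle$ for the Gaussian width of a set. We use the following published results.
\begin{itemize}
\item[(T1)] Let $m_{\rm sc}(z)=\int(t-z)^{-1}\rho_{\rm sc}(t)dt$, with $\rho_{\rm sc}$ the semicircle density on $[-2,2]$. Under Eq.~\eqref{eq:general} and (C2), Theorem~2.8 and Corollary~2.2 of Ref.~\cite{bbvh} give
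\[
\|\E(H-z)^{-1}-m_{\rm sc}(z)\|\le v^2/(\Im z)^5,\qquad \mathbb P(\|H\|>2+v^{1/3})\le e^{-1/v}.
\]
For $|E|\le2$ and $0<\eta\le1$, the explicit formula for $m_{\rm sc}$ shows that $\Im m_{\rm sc}(E+\ii\eta)$ is comparable to $\sqrt{2-|E|+\eta}$.
\item[(T2)] For matrices $L_i$ of size polynomial in $D$, one has $\E\|\sum g_iL_i\|^2\le C\ln D\,\max(\|\sum L_iL_i^T\|,\|\sum L_i^TL_i\|)$~\cite{tropp}.
\item[(T3)] Any random vector $y$ can be coupled to a standard Gaussian vector $y'$ with $\E\|y-y'\|^2\le2\KL(y)$~\cite{talagrand}.
\item[(T4)] For a smooth vector-valued $u(x)$ with bounded derivatives, $\E\|u-\E u\|^2\le\sum_a\E\|\partial_au\|^2$~\cite{ledoux}. For any seminorm $\mathsf p$, also $\E\,\mathsf p(u-\E u)\le\frac\pi2\E\,\mathsf p(\sum_ag_a\partial_au)$~\cite{pisier1}.
\item[(T5)] A bounded set $\mathcal W$ has an $\eta$-net with at most $e^{C\omega(\mathcal W)^2/\eta^2}$ points (Sudakov). Its volume is at most that of the ball of radius $\omega(\mathcal W)/\E\|g\|$ (Urysohn)~\cite{pisier2}.
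\end{itemize}
We also use that the mean of a convex function of a centered Gaussian vector increases with the covariance.

Let $\Pi$ be the spectral projector of $\Phi$ onto eigenvalues of modulus greater than $\mu$, and let $r$ be its rank. We have
\[
\Tr\Phi_-^{2p}=\sum(\Tr_{\mathbb C}O_{a_1}\cdots O_{a_{2p}})^2\le\sum|\Tr_{\mathbb C}O_{a_1}\cdots O_{a_{2p}}|^2=\Tr\Phi_+^{2p},
\]
so $r\le4\mu^{-2p}\Tr\Phi_+^{2p}$. By (C2) and (C4),
\begin{equation}\label{eq:rank}
\text{for each $\tau>0$ and all small $b>0$, the choice $\mu=D^{-b}$ gives $\mu\ge v$ and $r\le D^\tau$.}
\end{equation}

\begin{lemma}\label{lem:width}
For $v\le\mu\le1$ and $R,R'\ge0$:
\begin{itemize}
\item[(a)] $\E\sup_{\|y\|\le1}\|H(y)g\|^2\le C\ln D$.
\item[(b)] $\E\sup\{\|\Phi(X)g\|^2:\|X\|_2\le R,\ \|\Pi X\|_2\le R'\}\le C(\mu^2R^2+R'^2)\ln D$.
\item[(c)] $\|\Pi Y\|_2\le\sqrt{r/d}\,\Tr Y$ for every positive semidefinite $Y$.
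\end{itemize}
\end{lemma}

\begin{proof}
Let $e_i$ be the standard basis. For (a), apply (T2) to $L_iy=H(y)e_i$. Here $\sum L_iL_i^T=1$ and $\sum L_i^TL_i\le2v^2$.

For (b), let $\Theta$ be $\Phi\Pi$ or $\Phi(1-\Pi)$, and apply (T2) to $L_iX=\Theta(X)e_i$. Then $\sum L_i^TL_i=\Theta^2$ has norm at most $1$ or $\mu^2$, respectively. For an orthonormal eigenbasis $X_\alpha$ of $\Phi$, the identity $\sum_\alpha X_\alpha ZX_\alpha^T=\Tr Z$ gives
\[
\sum_iL_iL_i^T\le\sum_\alpha\Phi(X_\alpha)\Phi(X_\alpha)^T=\sum_{a,b}\Tr(O_aO_b)\,O_aO_b\le2v^2 .
\]

For (c), restrict $\alpha$ to the range of $\Pi$. The symmetric matrix $\sum X_\alpha X_\alpha^T$ commutes with $\ii$ and with the group in (C1), so it equals $r/d$. For a unit vector $\xi$, therefore, $\|\Pi(\xi\xi^T)\|_2^2=\sum\langle\xi,X_\alpha\xi\rangle^2\le r/d$. Now decompose $Y$ into rank-one terms.
\end{proof}

\subsection{Absence of a localized component}\label{app:spread}

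Define
\begin{equation}
\nu(\phi)=\|\Phi(\phi\phi^T)\|_2^{1/2},\qquad\mathcal C_K=\{\phi:\nu(\phi)^4\le1/K\}.
\end{equation}
The function $\nu$ is the Schatten 4-norm of the matrix with columns $O_a\phi$. Hence $\mathcal C_K$ is convex.

\begin{lemma}\label{lem:res}
Let $G=(H-z)^{-1}$ with $|\Im z|=\eta$ and $v\le\eta^2/12$. Let $\phi\in\mathcal C_K$ be deterministic, and let $\mathcal W=-\mathcal W$ be a deterministic subset of the ball of radius $6$. Then
\[
\E\sup_{w\in\mathcal W}\langle w,(G-\E G)\phi\rangle\le C\eta^{-2}\big[\omega(\mathcal W)^2/K\big]^{1/4}.
\]
\end{lemma}

\begin{proof}
Set $u=G\phi$. Since $\partial_au=-GO_au$, the matrix $\Sigma=\sum_a\partial_au\,\partial_au^T=G\Phi(uu^T)G^T$ satisfies $\|\Sigma\|_2\le\eta^{-2}\nu(u)^2$. We bound $\E\nu(u)^4$ through the mean and the variance of $\Phi(uu^T)$.

The map $X\mapsto\E\,GXG^T$ has norm at most $\eta^{-2}$. Like $\Phi$, it acts complex linearly on the linear and on the antilinear operators, and it commutes with the group. By (C1) and Schur's lemma it commutes with $\Phi$. Thus $\|\E\Phi(uu^T)\|_2^2\le\eta^{-4}/K$.

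For the variance, put $T_{ab}=\langle O_au,O_bu\rangle$ and $B=\sum T_{ab}O_aO_b$. Then $\|T\|_2=\nu(u)^2$ and $\|\Phi(\xi u^T)\|_2^2=\langle\xi,B\xi\rangle$ for all $\xi$. By Eq.~\eqref{eq:bessel},
\[
\sum_{a,b}(\Tr XO_aO_b)^2\le2v^2\sum_a\|XO_a\|_2^2=2v^2\|X\|_2^2,
\]
so $\|B\|_2\le\sqrt2\,v\,\nu(u)^2$ by duality. By (T4), the variance is at most
\[
4\,\E\Tr(B\Sigma)\le4\sqrt2\,v\eta^{-2}\,\E\nu(u)^4\le\tfrac12\E\nu(u)^4 .
\]
Hence $\E\nu(u)^4\le2\eta^{-4}/K$ and $\E\|\Sigma\|_2\le\sqrt2\,\eta^{-4}K^{-1/2}$.

By the second part of (T4), it remains to bound $\E\sup_w\langle w,\Sigma^{1/2}g\rangle$. Split the spectrum of $\Sigma$ at $t>0$. The lower part contributes at most $\sqrt t\,\omega(\mathcal W)$. The upper part has trace at most $\|\Sigma\|_2^2/t$ and contributes at most $6\,\E\|\Sigma\|_2/\sqrt t$. Optimizing over $t$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:spread}
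For each $\tau\in(0,1)$ there is a $c>0$ such that every selected eigenstate satisfies $\E\operatorname{dist}(\psi,\mathcal C_{D^{1-\tau}})^2\le D^{-c}$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:rank}, choose $\mu=D^{-b}\ge v$ with $b\le\tau/4$ and $r\le D^{\tau/2}$. Set $\eta=\mu^{1/8}$. Let $\psi_K$ be the point of $\mathcal C_K$ closest to $\psi$, which has $\|\psi_K\|\le1$, and let $e(K)=\E\|\psi-\psi_K\|^2$. Since $\nu(\psi)^4\le\|\Phi(\psi\psi^T)\|\le v^2$, we have $e(\mu^{-2})=0$. We will show that
\begin{equation}\label{eq:step}
e(2K)\le e(K)+C\eta^{1/4}\qquad\text{for }\mu^{-2}\le K\le D^{1-\tau}.
\end{equation}
The lemma follows after at most $\log_2D$ iterations.

\emph{The remainder can be described with little information.}
Let $w=\psi-\psi_{2K}$. If $w\ne0$, it is an outer normal of $\mathcal C_{2K}$ at $\psi_{2K}$. Computing the gradient of $\nu^4$ gives
\[
w=\Phi(Y)\psi_{2K},\qquad Y=\lambda\,\Phi(\psi_{2K}\psi_{2K}^T),\qquad\langle w,\psi_{2K}\rangle=\lambda/(2K)\ge0 .
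\]
The identity $1=\|w\|^2+\|\psi_{2K}\|^2+\lambda/K$ shows that $\lambda\le K$. Thus $\|Y\|_2^2\le K$ and $\Tr Y\le K$. By Lemma~\ref{lem:width}(c), $\|\Pi Y\|_2^2\le K^2r/d\le\mu^2K$. By Lemma~\ref{lem:width}(b), all possible $w$ lie in a deterministic set of squared width at most $C\eta^{16}K\ln D$.

Round $w$ to a point $w_\ell$ of an $\eta$-net of this set. Round the eigenvalue $E_\psi$ of $\psi$ to the closest point $E_\ell$ of an $\eta^2$-net of $[-2,2]$. By (T5) and $K\ge\eta^{-16}$, the label $\ell=(w_\ell,E_\ell)$ takes at most $\exp(\eta^{13}K)$ values. Its mutual information with $x$ is therefore at most $\eta^{13}K$. Applying (T3) conditionally on $\ell$, we obtain a standard Gaussian vector $x'$ that is \emph{independent of $\ell$} and satisfies $\E\|x-x'\|^2\le2\eta^{13}K$.

Let $H'=H(x')$. Outside an event of probability at most $3\eta$, we have $\|x-x'\|^2\le\eta^{12}K$ and $\|H\|,\|H'\|\le2+\eta^2$. On this good event, $|E_\psi-E_\ell|\le2\eta^2$, and $(H'-H)\psi$ belongs to
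\[
\mathcal W=\{H(y)\xi:\ \|y\|^2\le\eta^{12}K,\ \|\xi\|\le1,\ \|H(y)\xi\|\le6\}.
\]
This set is invariant under complex phases, and $\omega(\mathcal W)^2\le\eta^{11}K$ by Lemma~\ref{lem:width}(a).

\emph{The label cannot predict a spread component of $\psi$.}
By convexity, $\phi=\E[\psi_K|\ell]$ lies in $\mathcal C_K$, and $\|\phi\|\le1$. We claim that
\begin{equation}\label{eq:overlap}
\E|\langle\psi,\phi\rangle|\le C\eta^{1/4}.
\end{equation}
Fix $\ell$ and let $z=E_\ell+\ii\eta$. By (C1), $\E(H'-z)^{-1}$ is a scalar $m$. By (T1), $|m|\le C$ and $\Im m\ge c\sqrt\eta$. Put $\beta=-\Re m/\Im m$, so that $|\beta|\le C\eta^{-1/2}$, and define
\[
F(t)=\frac{t-E_\ell+\beta\eta}{|t-z|^2}=\Re\Big[(1-\ii\beta)\Big(\frac1{t-z}-m\Big)\Big].
\]
The eigenvalue equation gives
\[
\langle\psi,\phi\rangle=\langle\psi,[1-(H'-E_\ell)F(H')]\phi\rangle+\langle(H'-H)\psi,F(H')\phi\rangle+(E_\psi-E_\ell)\langle\psi,F(H')\phi\rangle .
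\]
We estimate the three terms on the good event.
\begin{itemize}
\item Since $[1-(t-E_\ell)F(t)]^2\le(1+\beta^2)\eta^2/|t-z|^2$, the first term has mean square at most $(1+\beta^2)\eta\Im m=\eta|m|^2/\Im m\le C\sqrt\eta$.
\item The matrix $F(H')$ is a combination of the centered resolvents at $z$ and $\bar z$, with coefficients of size at most $C\eta^{-1/2}$. Because $H'$ is independent of $\ell$, Lemma~\ref{lem:res} applies. The second term has mean modulus at most $C\eta^{-1/2}\eta^{-2}\eta^{11/4}=C\eta^{1/4}$.
\item The third term is at most $C\eta^2\eta^{-3/2}$.
\end{itemize}
Off the good event we use $|\langle\psi,\phi\rangle|\le1$. This proves Eq.~\eqref{eq:overlap}.

\emph{Conclusion.}
Let $\bar\psi=\E[\psi|\ell]$. By Jensen's inequality and Eq.~\eqref{eq:overlap},
\[
\E\|\bar\psi\|^2\le\E\|\bar\psi-\phi\|^2+2\,\E\langle\psi,\phi\rangle\le e(K)+C\eta^{1/4}.
\]
On the other hand, $\langle w,\psi_{2K}\rangle\ge0$ and $\|w-w_\ell\|\le\eta$ imply
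\[
e(2K)\le\E\langle w,\psi\rangle\le\E\langle w,\bar\psi\rangle+2\eta\le\tfrac12e(2K)+\tfrac12\E\|\bar\psi\|^2+2\eta .
\]
Together these give Eq.~\eqref{eq:step}.
\end{proof}

\subsection{Lower bound on the entropy}\label{app:lowerh}

We now choose the parameters afresh. By Eq.~\eqref{eq:rank}, take $\mu=D^{-b}\ge v$ with $r\le D^{1/2}$, and set
\begin{equation}
\theta=\mu^{1/12},\qquad\sigma^2=\theta^3 .
\end{equation}
Note that $v\le\theta^{12}$ and $\theta\ge D^{-1/24}$.

When $\|H\|\le2+\theta^4$, round $E_\psi$ to one of at most $5\theta^{-4}$ values $E$ with $|E|\le2-\theta^4$ and $|E_\psi-E|\le2\theta^4$. Discard the event $\|H\|>2+\theta^4$ and all values of probability less than $\theta^5$. The discarded probability is at most $6\theta$. \emph{Until the last paragraph of this appendix, we condition on one of the remaining values $E$.} The conditional law of $x$ has $\KL(x)\le5\ln(1/\theta)$.

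By Eq.~\eqref{eq:bessel} and (T3), replacing the Gaussian law of $x$ by another law changes $\E\tr F(H)$ by at most $2v\|F'\|_\infty\sqrt{\KL(x)/d}$. Let $L(z)=\int\ln|t-z|\rho_{\rm sc}(t)dt$, and recall that $L(E)=E^2/4-1/2$ for $|E|\le2$. Integrating (T1) vertically from $z$ to infinity, we find
\begin{equation}\label{eq:logdet}
\big|\E\tr\ln|H-z|-L(z)\big|\le\theta^6\qquad\text{if }\ \Im z\ge\theta^4\ \text{ and }\ \KL(x)\le C\theta^{-3}d .
\end{equation}

Set $\delta=2-|E|\ge\theta^4$, $\eta=\theta^2\sqrt\delta\in[\theta^4,\delta]$, and $z=E+\ii\eta$. The smoothed eigenvector and its associated covariance are
\begin{equation}
u=\sqrt d\,\psi+\sigma|H-z|^{-1}g,\qquad\Gamma=\Gamma(u)=\sigma^2+\Phi(uu^T).
\end{equation}
The same change-of-law estimate and (T1) give $\E\tr|H-z|^{-2}\le C\sqrt\delta/\eta$. Therefore
\begin{equation}\label{eq:close}
\E\|u-\sqrt d\,\psi\|^2\le C\theta d,\qquad\E\|u\|^2\le(1+C\theta)d .
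\end{equation}
The vector $u$ has a bounded density, so its differential entropy $h(u)$ is finite.

\begin{lemma}\label{lem:lowerh}
$h(u)\ge\frac12\E\ln\det(2\pi e\,\Gamma)-C\theta d$.
\end{lemma}

\begin{proof}
Define
\[
\mathcal J=\tfrac12\E\ln\det(2\pi e\,\Gamma)-h(u),\qquad\mathcal Q=\E\langle u,\Gamma^{-1}u\rangle-d/2 .
\]
We derive two inequalities and then eliminate $\mathcal Q$. If $H'$ is an independent matrix with the Gaussian law, then $H'u$ is Gaussian with covariance $\Phi(uu^T)$. For real $t$, this gives
\begin{equation}
c_t(u):=-\ln\E_{H'}e^{-\|(H'-t)u\|^2/2\sigma^2}=\tfrac12\ln\det(\Gamma/\sigma^2)+\tfrac12t^2\langle u,\Gamma^{-1}u\rangle .
\end{equation}

\emph{First inequality.} Write $h(u)=h(u|x)+\mathcal I(u;x)$, where $\mathcal I$ is mutual information. Conditioning also on $\psi$ shows that
\[
h(u|x)\ge\tfrac d2\ln(2\pi e\sigma^2)-d\,\E\tr\ln|H-z| .
\]
The Gibbs variational principle, applied to the law of $x$ given $u$, shows that
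\[
\mathcal I(u;x)+\KL(x)\ge\E c_E(u)-\E\|(H-E)u\|^2/2\sigma^2 .
\]
Here $\E\|(H-E)u\|^2\le(4\theta^8+\sigma^2)d$. Moreover, $L(z)\le L(E)+C\eta\sqrt\delta=L(E)+C\theta^2\delta$. Using Eq.~\eqref{eq:logdet} and $\theta^5\le\theta\delta$, we obtain
\begin{equation}\label{eq:first}
\mathcal J+\tfrac12E^2\mathcal Q\le C\theta\delta d .
\end{equation}

\emph{Second inequality.} Keep the law of $u$, but pair it with a new matrix $\tilde H=H(\tilde x)$. Given $u$, let $\tilde x$ have density $\exp[c_2(u)-\|(\tilde H-2)u\|^2/2\sigma^2]$ with respect to the Gaussian law. Then
\[
\mathcal I(u;\tilde x)+\KL(\tilde x)=\E c_2(u)-\E\|(\tilde H-2)u\|^2/2\sigma^2 .
\]
By Jensen's inequality, $c_2(u)\le5\|u\|^2/2\sigma^2$. Hence $\KL(\tilde x)\le C\theta^{-3}d$, and Eq.~\eqref{eq:logdet} applies to $\tilde H$. Let $\tilde z=2+\ii\theta^4$. Comparing the law of $u$ given $\tilde x$ with the centered Gaussian of covariance $\sigma^2|\tilde H-\tilde z|^{-2}$ gives
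\[
h(u|\tilde x)\le\tfrac d2\ln(2\pi\sigma^2)-d\,\E\tr\ln|\tilde H-\tilde z|+\E\big[\|(\tilde H-2)u\|^2+\theta^8\|u\|^2\big]/2\sigma^2 .
\]
Add the last two displays and use $L(\tilde z)\ge L(2)=\frac12$. The result is
\begin{equation}\label{eq:second}
\mathcal J+2\mathcal Q\ge-C\theta^5d .
\end{equation}

Subtracting $E^2/4$ times Eq.~\eqref{eq:second} from Eq.~\eqref{eq:first} gives $(1-E^2/4)\mathcal J\le C\theta\delta d$. Since $1-E^2/4\ge\delta/2$, the lemma follows.
\end{proof}

\subsection{Upper bound on the entropy}\label{app:upperh}

\begin{lemma}\label{lem:upperh}
$h(u)\le\frac d2\ln(2\pi e)-\frac12\E\ln\det\Phi(\Gamma^{-1})+C\theta d\ln D$.
\end{lemma}

\begin{proof}
Put $X(u)=\Gamma(u)^{-1}+\theta$ and $Y(u)=\Phi(X(u))$. Both have spectrum in $[\theta,2\theta^{-3}]$. Partition the ball $\|u\|^2\le4d$ into at most $e^{Cr\ln D}$ cells, on each of which $\Pi X(u)$ varies by at most $1$ in Hilbert-Schmidt norm.

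Fix a cell $\mathcal E$, and let $Y_0$ be the value of $Y$ at one of its points. Set
\[
\Delta(u)=Y(u)-Y_0,\qquad g'=Y_0^{-1/2}g,\qquad\Xi=\sup_{u\in\mathcal E}\|\Delta(u)g'\| .
\]
On the cell, $\|\Delta\|_2^2\le1+C\mu^2\theta^{-6}d\le\theta^4d$, so $|\ln\det Y-\ln\det Y_0|\le\theta d$. The covariance of $g'$ is at most $1/\theta$, so Lemma~\ref{lem:width}(b) gives
\[
\E\Xi^2\le C\theta^{-1}(1+\theta^{18}d)\ln D\le\theta^3d .
\]
For $u\in\mathcal E$ we also have $\langle u,Yu\rangle=\Tr[X\Phi(uu^T)]\le(1+4\theta)d$. Using $2\langle g',Yu\rangle\le\langle u,Yu\rangle+\langle g',Yg'\rangle$, we get
\[
\langle g,Y_0^{1/2}u\rangle=\langle g',Yu\rangle-\langle\Delta g',u\rangle\le\tfrac12(1+4\theta)d+\tfrac12\big(\|g\|^2+\|g'\|\,\Xi\big)+2\sqrt d\,\Xi .
\]
Thus $\omega(Y_0^{1/2}\mathcal E)\le(1+C\theta)d$. The ball of radius $\sqrt d$ has volume at most $(2\pi e)^{d/2}$, and $\E\|g\|\ge\sqrt{d-1}$. By (T5), for every $u\in\mathcal E$,
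\[
\ln\operatorname{vol}\mathcal E\le\tfrac d2\ln(2\pi e)-\tfrac12\ln\det Y(u)+C\theta d .
\]
This bounds the entropy of $u$ conditioned on the cell.

The complement of the ball has probability $P\le C\theta$ by Eq.~\eqref{eq:close}. Conditioned on it, $u$ has second moment at most $2d/P$ and hence entropy at most $\frac d2\ln(4\pi e/P)$. Using the previous bound there as well costs at most $\frac d2P\ln(4\theta^{-3}/P)\le C\theta d\ln D$. The entropy of the partition itself is at most $Cr\ln D\le C\theta d\ln D$. Finally, $Y\ge\Phi(\Gamma^{-1})$.
\end{proof}

\subsection{Resulting bound}\label{app:result}

Lemmas~\ref{lem:lowerh} and~\ref{lem:upperh} give
\begin{equation}\label{eq:deficit}
\E\,\mathcal D\le C\theta\ln D,\qquad\mathcal D=\tr\ln\Phi(\Gamma^{-1})-\tr\ln\Gamma^{-1}.
\end{equation}
For fixed $u$, take spectral decompositions $\Gamma=\sum_jt_j\xi_j\xi_j^T$ and $\Phi(\Gamma^{-1})=\sum_i\tilde t_i^{\,-1}\tilde\xi_i\tilde\xi_i^T$. The numbers $\langle\tilde\xi_i,\Phi(\xi_j\xi_j^T)\tilde\xi_i\rangle/d$ form a probability distribution on pairs $(i,j)$ with uniform marginals. Denote its average by an overline. The ratio $\varrho=\tilde t_i/t_j$ has $\overline\varrho=1$. With $\varphi(t)=t/(1+t)$,
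\[
\mathcal D=\overline{\varrho-1-\ln\varrho}\ge\overline{(\sqrt\varrho-1)^2}\ge\overline{[\varphi(\tilde t_i)-\varphi(t_j)]^2}\ge D^{-o(1)}\operatorname{Var}_j\varphi(t_j).
\]
The last step uses (C3). Indeed, the covariance of $\varphi(\tilde t_i)$ and $\varphi(t_j)$ has the form $\tr[Z_1\Phi(Z_2)]$, where $Z_1,Z_2$ are traceless symmetric matrices and $\tr Z_1^2,\tr Z_2^2$ are the two variances. Hence $\E\operatorname{Var}_j\varphi(t_j)\le\theta^{1/2}$.

This does not yet exclude a few very large eigenvalues of $\Gamma$. To do so, set $\zeta=\theta^{1/20}$ and let $\psi'$ be the point of $\mathcal C_{\zeta D}$ closest to $\psi$. Let $\epsilon_E=\E\|\psi-\psi'\|$, still conditioned on $E$. The matrix $\Gamma'=d\,\Phi(\psi'\psi'^T)$ has $\tr\Gamma'^2\le2/\zeta$. Since $\Phi$ contracts the trace norm, Eq.~\eqref{eq:close} gives $\E\tr|\Gamma-\Gamma'|\le C\sqrt\theta+2\epsilon_E$. Consequently,
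\[
\E\tr(\Gamma-\zeta^{-2})_+\le C(\zeta+\epsilon_E).
\]
Any two eigenvalues satisfy
\[
|t-t'|\le(1+\zeta^{-2})^2|\varphi(t)-\varphi(t')|+(t-\zeta^{-2})_++(t'-\zeta^{-2})_+ .
\]
Average over independent pairs, and use $\zeta^{-4}\theta^{1/4}=\zeta$ and $\E|\tr\Gamma-1|\le C\sqrt\theta$. We find $\E\tr|\Gamma-1|\le C(\zeta+\epsilon_E)$.

For $t\ge\sigma^2$ one has $-\ln t\le C|t-1|\ln D$. Lemma~\ref{lem:lowerh} and Eq.~\eqref{eq:close} now yield
\[
\KL(u)=\tfrac d2\ln(2\pi)+\tfrac12\E\|u\|^2-h(u)\le C(\zeta+\epsilon_E)\,d\ln D .
\]
By (T3), couple $u$ to a standard Gaussian vector $y$, and put $\chi=y/\|y\|$. Since $\E\|\chi-y/\sqrt d\|^2\le C/d$, we obtain $\E\|\psi-\chi\|^2\le C(\zeta+\epsilon_E)\ln D$.

Finally, we remove the conditioning. On the discarded event we take $\chi$ independent of $\psi$. Then $\chi$ is Haar distributed on each event, and so also overall. By Lemma~\ref{lem:spread} with $D^{-\tau}=\zeta$, the average of $\epsilon_E$ is at most $D^{-c}$. No constant depended on the selection rule. This proves Theorem~\ref{th:general}.\qed

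\section{VERIFICATION FOR FERMIONIC HAMILTONIANS}\label{app:models}

We prove Theorem~\ref{th:upper} by checking (C1)--(C4). Traces are complex again. Two observations are used for (C4).
\begin{itemize}
\item[(i)] A completely positive map $X\mapsto\sum BXB^\dagger$ has trace $\sum|\Tr B|^2\ge0$. Hence, if $\Theta'$ and $R\Theta-\Theta'$ are completely positive for a number $R>0$, then $\Tr\Theta'^{2p}\le R^{2p}\Tr\Theta^{2p}$.
\item[(ii)] For the truncated ensembles, $\Phi_+$ is a convex combination of self-adjoint contractions $\Phi_l$, one for each order $l$. The orders below half the maximal one have total weight at most $e^{-cV}$. They contribute at most $e^{-cV}D^{1/p}\le1$ to the Schatten $2p$-norm once $p$ is large. It thus suffices to prove (C4) uniformly for the remaining $\Phi_l$.
\end{itemize}

\subsection{Arbitrary number of particles}

The monomials in Eq.~\eqref{eq:H1} are orthogonal. So are those in Eq.~\eqref{eq:syk} within a parity sector, because $q<V$. Thus $v^2=D/M$, which gives (C2).

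By uniqueness of the irreducible representation of the Clifford algebra, there is an antiunitary operator $\mathcal T$ that commutes with all $\gamma_j$. The $\gamma_J$ and the $\gamma_J\mathcal T$ are bases of the linear and the antilinear operators. They satisfy
\begin{equation}\label{eq:signs}
\gamma_I\gamma_J\gamma_I=(-1)^{|I||J|+|I\cap J|}\gamma_J,\qquad\gamma_I\gamma_J\mathcal T\gamma_I=(-1)^{|I||J|+|I\cap J|+\binom{|I|}2}\gamma_J\mathcal T .
\end{equation}
Different $J$ give different characters of the group generated by the monomials, which proves (C1). In a parity sector we use the even monomials and identify $J$ with its complement. There $|J|$ is even for linear operators. It is odd for antilinear ones, because $\mathcal T$ reverses the parity when $V$ is odd. The characters are again distinct.

The eigenvalues of $\Phi_\pm$ are the averages of the signs in Eq.~\eqref{eq:signs} over the allowed sets $I$. We claim that, except for the identity operator, every allowed $I$ is within Hamming distance four of an allowed set of opposite sign.
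\begin{itemize}
\item For model~\eqref{eq:H1}, the exponent is a nonconstant polynomial of degree at most two over $\mathbb F_2$ in the indicator of $I$. Such a polynomial is nonconstant on every Hamming ball of radius two. Deleting up to two elements of $I$ gives the center of a ball that consists of allowed sets.
\item For model~\eqref{eq:syk}, $J$ is neither empty nor full. Hence one can exchange an element of $I$ for an element outside $I$ so as to change the parity of $|I\cap J|$.
\end{itemize}
Each sign therefore occurs with frequency at least $cV^{-4}$, which proves (C3).

For (C4), let $\Phi_l$ be the average of $X\mapsto\gamma_IX\gamma_I$ over $|I|=l$. Let $\Theta$ be the average when each index enters $I$ independently with probability $l/2V$. The most likely size of $I$ is then $l$, so $(2V+1)\Theta-\Phi_l$ is completely positive. The eigenvalue of $\Theta$ on $\gamma_J$ is $(1-l/V)^{|J|}$ for even $|J|$, and $(1-l/V)^{2V-|J|}$ for odd $|J|$. By (i),
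\[
\Tr\Phi_l^{2p}\le(2V+1)^{2p}\big[1+(1-l/V)^{2p}\big]^{2V}.
\]
For $q/2\le l\le q$ and large $p$, this is at most $D^\tau$. For the SYK model, the spectrum of $\Phi_+$ is part of that of $\Phi_q$.

\subsection{Fixed number of particles}

Both models are invariant under ${\rm U}(V)$, and (C1) is Pieri's rule for exterior powers. The operators on $\mathcal H$ decompose into inequivalent irreducible spaces $\mathcal V_0,\dots,\mathcal V_N$ of dimensions $M_l=\binom Vl^2-\binom V{l-1}^2$, and $\mathcal A_k=\bigoplus_{l\le k}\mathcal V_l$. Normal ordering shows that $\mathcal A_1\mathcal A_k\subset\mathcal A_{k+1}$.

\subsubsection{Embedded GUE}

By Eq.~(25) of Ref.~\cite{brw}, the eigenvalue of $\Phi_+$ on $\mathcal V_l$ is
\[
\Lambda_0^{-1}\binom{N-l}k\binom{V-N+k-l}k\in\big[0,(1-k/N)^l\big].
\]
It follows that
\begin{equation}\label{eq:trace}
\Tr\Phi_+^{2p}\le\big[1+(1-k/N)^p\big]^{2V},
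\end{equation}
which gives (C4).

The embedding $\mathsf E(\mathsf C)=\sum\mathsf C_{IJ}f_I^\dagger f_J$ is completely positive, with $\mathsf E(1)=\binom Nk$ and $\mathsf E^*(1)=\binom{V-k}{N-k}$. Since $\Lambda_0\Phi_-$ is the image of the swap operator under $\mathsf E\otimes\mathsf E$,
\[
\|\Phi_-\|\le\binom Nk^2\Big/\Lambda_0\le1-\frac k{N+1}.
\]
Thus (C3) holds with a gap of at least $1/(N+1)$, for every $k\ge1$. Finally, the Kadison-Schwarz inequality gives $\Tr\mathsf E(\mathsf C)^2\le\binom Nk\binom{V-k}{N-k}\Tr\mathsf C^2$. For $2k\ge N$, therefore,
\[
v^2\le\binom{V-k}{V-N}\Big/\binom{V-N+k}{V-N}\le\Big(\frac{V-k}{V-N+k}\Big)^{V-N},
\]
and (C2) holds when $\kappa>n/2$.

\subsubsection{Truncated GUE}

Here $v^2=D/M$, which gives (C2). We obtain the remaining conditions by comparison with the one-body embedded GUE, whose map $\Phi$ we call $\Theta$.

\emph{Condition (C4).} Let $\Phi_l(X)=(D/M_l)\sum BXB^\dagger$, summed over an orthonormal basis of $\mathcal V_l$. Then $\Phi_+=\sum_{l\le k}(M_l/M)\Phi_l$. By Schur's lemma applied to the Choi matrix, every ${\rm U}(V)$-covariant unital completely positive map is a unique convex combination of the $\Phi_l$. In particular, $\Theta\Phi_l=\sum_{l'\le l+1}P_{ll'}\Phi_{l'}$. The weights of $\Theta^t$ are thus the distribution at time $t$ of a Markov chain that starts at zero and rises by at most one per step.

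At $t=V^3$, the map $\Theta^t$ is within $e^{-V^2}$ of the completely depolarizing map. The latter gives $\Phi_N$ the weight $M_N/D^2\ge1/(N+1)$. So the chain reaches $N$ by this time with probability at least $1/V$, and on the way it visits every $l$. For each $l\ge1$ there is then a time $t\in[l,V^3]$ at which $\Phi_l$ has weight at least $V^{-4}$. By (i) and Eq.~\eqref{eq:trace} with $k=1$,
\[
\Tr\Phi_l^{2p}\le V^{8p}\big(1+e^{-pl/N}\big)^{2V}.
\]
For $l\ge k/2$ and large $p$, this is at most $D^\tau$.

\emph{Condition (C3).} Let $U=1-2f_\xi^\dagger f_\xi$, where $\xi$ is a Haar-random single-particle mode. The second moment of $\ket\xi\bra\xi$ is $(1+\mathrm{swap})/[V(V+1)]$, and the total particle number is a real scalar on $\mathcal H$. If $Z$ is antilinear, or linear and traceless, it follows that
\begin{equation}\label{eq:onebody}
\E_\xi\|[U,Z]\|_2^2=\frac{8N(V-N+1)}{V(V+1)}\,\langle Z,(1-\Theta)Z\rangle\ge\frac2V\|Z\|_2^2 .
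\end{equation}
Let $X$ be a normalized eigenvector of $\Phi_-$, or a normalized traceless eigenvector of $\Phi_+$. Write its eigenvalue as $\varsigma(1-\epsilon)$, with $\varsigma=\pm1$ and $0\le\epsilon\le1$. Define $R(B)=BX-\varsigma XB$ in the linear case and $R(B)=BX-\varsigma XB^\dagger$ in the antilinear case.

The map $R$ is complex linear. The sum of $\|R(B)\|_2^2$ over an orthonormal basis of $\mathcal A_k$ is therefore independent of the basis. A Hermitian basis shows that it equals $2\epsilon M/D$. Now let $B$ run over an orthonormal basis of $\mathcal A_{k-1}$, whose dimension is $M'\ge M/V^2$. Both the $B$ and the $UB$ are orthonormal families in $\mathcal A_k$, and
\[
R(UB)-UR(B)=\varsigma[U,X]B\quad\text{(linear)},\qquad R(UB)-R(B)U=[U,BX]\quad\text{(antilinear)}.
\]
Take squared norms, sum over $B$, and average over $\xi$. The left-hand sides give at most $8\epsilon M/D$. Since $\sum BB^\dagger=\sum B^\dagger B=M'/D$, Eq.~\eqref{eq:onebody} shows that the right-hand sides give at least $2M'/(VD)$. Hence $\epsilon\ge V^{-3}/4$. This proves (C3) and completes the proof of Theorem~\ref{th:upper}.\qed

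\begin{thebibliography}{99}
\bibitem{page} D. N. Page, Phys. Rev. Lett. \textbf{71}, 1291 (1993).
\bibitem{vidmar} L. Vidmar and M. Rigol, Phys. Rev. Lett. \textbf{119}, 220603 (2017).
\bibitem{dona} E. Bianchi and P. Don\`a, Phys. Rev. D \textbf{100}, 105010 (2019).
\bibitem{source} E. Bianchi, L. Hackl, M. Kieburg, M. Rigol, and L. Vidmar, \emph{Volume-law entanglement entropy of typical pure quantum states}, PRX Quantum \textbf{3}, 030201 (2022), arXiv:2112.06959.
\bibitem{mon} K. K. Mon and J. B. French, Ann. Phys. (N.Y.) \textbf{95}, 90 (1975).
\bibitem{brw} L. Benet, T. Rupp, and H. A. Weidenm\"uller, \emph{Spectral properties of the $k$-body embedded Gaussian ensembles of random matrices}, Ann. Phys. (N.Y.) \textbf{292}, 67 (2001), arXiv:cond-mat/0010426.
\bibitem{sy} S. Sachdev and J. Ye, Phys. Rev. Lett. \textbf{70}, 3339 (1993).
\bibitem{ms} J. Maldacena and D. Stanford, Phys. Rev. D \textbf{94}, 106002 (2016).
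\bibitem{ftw} R. Feng, G. Tian, and D. Wei, Peking Math. J. \textbf{2}, 41 (2019).
\bibitem{es} L. Erd\H{o}s and D. Schr\"oder, Math. Phys. Anal. Geom. \textbf{17}, 441 (2014).
\bibitem{lcb} C. Liu, X. Chen, and L. Balents, Phys. Rev. B \textbf{97}, 245126 (2018).
\bibitem{hg} Y. Huang and Y. Gu, Phys. Rev. D \textbf{100}, 041901 (2019).
\bibitem{nw} M. Nanda and D. Wang, \emph{An uncertainty principle for entanglement}, arXiv:2609.39126, Appendix D.
\bibitem{he} Y. He, \emph{On eigenvectors of the SYK model}, arXiv:2609.35024.
\bibitem{gol} P. Golmohammadi, \emph{Pseudorandom dynamics in the SYK model and cryptographic censorship in JT gravity}, arXiv:2605.25178.
\bibitem{lw} N. Linden and W. K. Wootters, Phys. Rev. Lett. \textbf{89}, 277906 (2002).
\bibitem{huber} F. Huber and O. G\"uhne, Phys. Rev. Lett. \textbf{117}, 010403 (2016).
\bibitem{warren} H. E. Warren, Trans. Am. Math. Soc. \textbf{133}, 167 (1968).
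\bibitem{pr} R. Pollack and M.-F. Roy, \emph{On the number of cells defined by a set of polynomials}, C. R. Acad. Sci. Paris \textbf{316}, 573 (1993).
\bibitem{aud} K. M. R. Audenaert, J. Phys. A \textbf{40}, 8127 (2007).
\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon} (American Mathematical Society, 2001).
\bibitem{bs} \'A. Backhausz and B. Szegedy, \emph{On the almost eigenvectors of random regular graphs}, Ann. Probab. \textbf{47}, 1677 (2019), arXiv:1607.04785.
\bibitem{bbvh} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. \textbf{234}, 419 (2023), arXiv:2108.06312.
\bibitem{cd} S. Chatterjee and A. Dembo, Adv. Math. \textbf{299}, 396 (2016).
\bibitem{eldan} R. Eldan, Geom. Funct. Anal. \textbf{28}, 1548 (2018).
\bibitem{tropp} J. A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn. \textbf{8}, 1 (2015), Chap.~4.
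\bibitem{talagrand} M. Talagrand, Geom. Funct. Anal. \textbf{6}, 587 (1996).
\bibitem{pisier1} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lect. Notes Math. \textbf{1206}, 167 (1986), Theorem~2.2.
\bibitem{pisier2} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry} (Cambridge University Press, 1989).
\end{thebibliography}

\end{document}
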